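# Candecomp/Parafac: Canonical Forms for the Limits of Diverging Components Need Order $R^2$ Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a real three-way array has no best rank-$R$ approximation, fitting the Candecomp/Parafac (CP) model produces diverging components. For small groups of such components, the limit has been described by canonical Tucker3 cores. We determine how large a collection of canonical cores must be in general. Let $2000\le R\le\min(I,J,K)$. We show that any countable union of semialgebraic families of $R\times R\times R$ cores that represents the optimal limit for almost all real $I\times J\times K$ data arrays needs more than $R^2/405$ continuous parameters. Since $3R^2$ parameters suffice, the order is sharp. The bound arises on an open set of data for which there is one group of diverging components and every linear combination of slices of the limit, in every mode, has rank below $24R/25$. For the proof, we determine the closure of the rank-$R$ set near these limits. It also follows that, for $R\ge2000$, the wild complex $R\times R\times R$ tensors of minimal border rank have codimension one in the secant variety.

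**Key words.** tensor decomposition, low-rank approximation, Candecomp, Parafac, diverging components, canonical form, border rank

**AMS subject classifications.** 15A21, 15A69, 14N07, 14P10

## 1. Introduction

The Candecomp/Parafac (CP) model writes a real $I\times J\times K$ array as
$$\mathcal Z=\sum_{r=1}^R\omega_r\,(\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r)+\mathcal E,$$
where $\circ$ is the outer product and the Frobenius norm of $\mathcal E$ is to be minimized. Let $S_R(I,J,K)$ be the set of real arrays of rank at most $R$. This set need not be closed, so the minimum need not be attained [5]. In that case some rank-1 terms grow without bound along every minimizing sequence [9]. They are called *diverging components*. The problem
$$\text{minimize }\|\mathcal Z-\mathcal Y\|\quad\text{subject to}\quad\mathcal Y\in\overline S_R(I,J,K)\tag{1.1}$$
over the closure always has a solution $\mathcal X$. If $R\le\min(I,J,K)$, then by [5, Theorem 5.2] it has a Tucker3 decomposition
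$$\mathcal X=(\mathbf S,\mathbf T,\mathbf U)\cdot\mathcal G=\sum_{a,b,c=1}^R g_{abc}\,(\mathbf s_a\circ\mathbf t_b\circ\mathbf u_c)\tag{1.2}$$
with core $\mathcal G\in\overline S_R(R,R,R)$.

Stegeman [15] proposed to compute $\mathcal X$ by fitting (1.2) with a block-diagonal core that has one block, in canonical form, for each group of diverging components. The form for two components comes from [5]. A form for three is proved in [15] under genericity assumptions, and larger groups are left there as an open problem. Groups of four are treated in [16]; see also [4]. These forms have an identity matrix as a slice. A nonsingular combination of slices is also the starting point of the discussion of larger groups in [17].

In this paper we ask how far this approach can be extended. A *catalogue with $q$ parameters* is a countable union of semialgebraic subsets of $\mathbb R^{R\times R\times R}$ of dimension at most $q$. It *represents* $\mathcal X$ if (1.2) holds for some $\mathcal G$ in the catalogue. For instance, a finite list of fixed cores has no parameters. Let $q_R(I,J,K)$ be the least $q$ such that some catalogue with $q$ parameters represents a solution of (1.1) for almost all $\mathcal Z$.

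**THEOREM 1.1.** *If $2000\le R\le\min(I,J,K)$, then*
$$R^2/405<q_R(I,J,K)\le3R^2-2R.$$

The upper bound is the dimension of $\overline S_R(R,R,R)$. Hence, for large $R$, canonical forms save at most a constant factor over leaving the core unnormalized, even when a null set of data is discarded.

An $R\times R\times R$ array is *concise* if its multilinear rank is $(R,R,R)$. It has *minimal border rank* if it is concise and is a limit of rank-$R$ arrays. Over $\mathbb C$, such arrays form finitely many equivalence classes when $R\le5$ [6]. Continuous families are known for larger $R$, through the classification of commutative algebras [12]. However, such a family gives no lower bound on $q_R$ unless its members solve (1.1) for a set of data of positive volume. Over $\mathbb C$ this never happens for limits of rank above $R$ [13]. Over $\mathbb R$ it depends on the shape of the boundary of $\overline S_R$, which is described for $R=2$ in [14]. We know of no earlier proof that $q_R>0$ for any $R$.

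Our proof exhibits a smooth piece of this boundary, of codimension one, on which the equivalence classes have codimension of order $R^2$. We call a linear combination of the slices in one mode a *slicemix*. The cores on our piece of the boundary have no nonsingular slicemix in any mode. By [8, Theorem 1.8], the complex arrays of minimal border rank with this property are exactly those that are *wild* in the sense of [3], meaning that their smoothable rank exceeds their border rank.

Let $\sigma_R$ be the variety of complex $R\times R\times R$ arrays of border rank at most $R$. Wild arrays of minimal border rank do not exist for $R\le4$ [6], and they have codimension six in $\sigma_5$ [8, Theorem 1.7]. For large $R$ their codimension is the smallest possible.

**THEOREM 1.2.** *For $R\ge2000$, the closure of the set of wild arrays of minimal border rank has at least $\lfloor R/200\rfloor-9$ irreducible components of codimension one in $\sigma_R$. The variety $\sigma_R$ is smooth at a general point of each of these components.*

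Several of our tools come from earlier work. Polynomial expansions with cancelling low-order terms go back to [1]. Examples in which the cancellation involves many different directions appear in [3], [17]. We use the 111-algebra of [8], also known as the centroid. Studying a graded object through its deformations of one sign of weight follows Pinkham [11] and Jelisiejew [7]; see [6] for an application to tensors.

Section 2 gives the construction and derives both theorems from a local description of $\overline S_R$. That description is established in section 3, with the longer computations placed in the appendix. Section 4 contains an example and section 5 a discussion.

We regard an array as a trilinear form $\mathcal Y(u,v,w)$. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. A CP decomposition whose three component matrices have full column rank is unique up to order and scaling [10]. For facts on the dimension of semialgebraic sets we refer to [2].

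## 2. From a point configuration to an optimal boundary point

Fix integers $k_1,k_2,k_3\ge10$ and put
$$N=k_1k_2k_3,\qquad d=2N,\qquad\mu=\sum_{h=1}^3k_h(N-k_h)-2N+2.\tag{2.1}$$
When $h,j,l$ denote modes, they are $1,2,3$ in some order. We write $m_h=k_jk_l$, so that $m_h\le N/10$.

Let $E=\mathbb F^N$, with entries $x(i)$, unit vectors $e_i$, and the entrywise product. Put $\tau(x)=\sum_ix(i)$. Orthogonality in $E$ refers to the bilinear form $\tau(xy)$. A product of subspaces is the span of the products of their elements. For a subspace $P$, we write $P[i]=\{x\in P:x(i)=0\}$.

### 2.1. From a point configuration to a group of diverging components

Let $z=(z_1,\dots,z_N)$ be points of $\mathbb F^{k_1}\times\mathbb F^{k_2}\times\mathbb F^{k_3}$. Form the matrix of the values at these points of all monomials of degree at most 5. We always assume that $z$ is in *general position*, meaning that all minors of this matrix are nonzero. This is a nonempty Zariski open condition, because distinct monomials are linearly independent functions.

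Every polynomial gives a vector of values in $E$. Let $P_h\subset E$ consist of the vectors given by linear forms on $\mathbb F^{k_h}$, and let
$$Q_h=(P_jP_l)^\perp.$$
In mode $h$ we use the external direct sum $V=V_0\oplus V_1\oplus V_2\oplus V_3$, where
$$V_0=P_h,\quad V_1=Q_h,\quad V_2=\langle e_1,\dots,e_{N-k_h}\rangle,\quad V_3=\langle e_1,\dots,e_{m_h}\rangle.$$
General position gives $V_0\oplus V_2=E=V_1\oplus V_3$. Thus $V_2\cong E/P_h$ and $V_3\cong E/Q_h$, and we write $[x]$ for the class of $x\in E$ in either space.

We identify $V$ with $\mathbb F^d$ by the following bases. In $V_0$ we take the coordinate functions. In $V_1$ we take the vectors whose last $N-m_h$ entries form a unit vector. In $V_2$ and $V_3$ we take the $e_i$. These bases depend rationally on $z$.

A triple in $V_a\times V_b\times V_c$ has *type* $(a,b,c)$ and *degree* $a+b+c$. Every array splits accordingly into parts of degrees $0,\dots,9$. Writing $u_a$ for the part of $u$ in $V_a$, define
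$$\mathcal Y_{z,t}(u,v,w)=\sum_{a+b+c\in\{3,5,7,9\}}t^{(a+b+c-3)/2}\,\tau(u_av_bw_c),\qquad\mathcal X_z=\mathcal Y_{z,0}.\tag{2.2}$$
By the definition of $Q_h$, we have $\tau(u_av_bw_c)=0$ when $a+b+c=1$. In particular, $\mathcal X_z$ may be evaluated on any representatives of classes in $V_2$ and $V_3$.

Put $u^\varepsilon=\sum_a\varepsilon^au_a\in E$. Let $\mathcal T_i(\varepsilon)$ be the rank-1 array $(u,v,w)\mapsto u^\varepsilon(i)v^\varepsilon(i)w^\varepsilon(i)$. The same vanishing gives
$$\mathcal Y_{z,\varepsilon^2}=\frac1{2\varepsilon^3}\sum_{i=1}^N\bigl(\mathcal T_i(\varepsilon)-\mathcal T_i(-\varepsilon)\bigr).\tag{2.3}$$
For $\varepsilon\neq0$, the map $u\mapsto(u^\varepsilon,u^{-\varepsilon})$ is bijective. Hence (2.3) is a CP decomposition with $d$ terms and nonsingular component matrices.

**LEMMA 2.1.** *The array $\mathcal X_z$ is concise and has rank larger than $d$. If an array has no parts of degree above 3, as is the case for $\mathcal X_z$, then its slicemixes in mode $l$ have rank at most $d-k_j(k_l-1)$ for each $j\ne l$.*

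*Proof.* Since $\mathcal X_z$ has a single degree, conciseness can be checked on each $V_a$ separately. Consider mode 1, and use Lemma 3.1 below. The space $V_3=E/Q_1$ is paired with $P_2P_3=Q_1^\perp$. The space $V_2=E/P_1$ is paired with $Q_2P_3=P_1^\perp$, and $V_1$ is paired with $Q_2Q_3=E$. If $0\ne u\in V_0$ and $w\in P_3$ is a coordinate function, then $uw$ is a nonzero element of $Q_2^\perp$ and pairs nontrivially with $E/Q_2$. The other modes are alike.

In a slicemix in mode $l$, the $k_jk_l$ rows belonging to $V_3$ in mode $h$ vanish outside the $k_j$ columns belonging to $V_0$ in mode $j$. This gives the bound on slicemixes. A concise array of rank at most $d$ has nonsingular component matrices, and therefore has a nonsingular slicemix. Hence $\operatorname{rank}(\mathcal X_z)>d$. ∎

The main work of the paper is to show that (2.3) is essentially the only way to approach $\mathcal X_z$.

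**PROPOSITION 2.2.** *There is a nonempty Zariski open set of configurations $z$ with the following property. Let $z$ have entries in $\mathbb F$, let $d\le R\le\min(I,J,K)$, and put $\hat n=R(I+J+K-2)$. Let $\hat{\mathcal X}$ be the $R\times R\times R$ array $\operatorname{blockdiag}(\mathcal X_z,1,\dots,1)$, padded with zeros to size $I\times J\times K$. Then there is an analytic embedding of a neighborhood of $0$ in $\mathbb F^{\hat n-1}\times\mathbb F$, of the form*
$$\Psi(s,t)=(\mathbf S(s),\mathbf T(s),\mathbf U(s))\cdot\operatorname{blockdiag}(\mathcal Y_{z(s),t},1,\dots,1),\tag{2.4}$$
*with matrices of full column rank and $\Psi(0,0)=\hat{\mathcal X}$, such that:*

*(a) If $\mathbb F=\mathbb C$, the set of arrays of border rank at most $R$ coincides near $\hat{\mathcal X}$ with the image of $\Psi$.*

*(b) If $\mathbb F=\mathbb R$, the set $\overline S_R(I,J,K)$ coincides near $\hat{\mathcal X}$ with the image of $\{t\ge0\}$.*

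*(c) The orbit of each $\Psi(s,0)$ under $GL_I\times GL_J\times GL_K$ has dimension $\hat n-1-\mu$.*

The proof is given in section 3.3.

### 2.2. From the boundary to an open set of data

**THEOREM 2.3.** *Let $k_1,k_2,k_3\ge10$, let $d$ and $\mu$ be as in (2.1), and let $d\le R\le\min(I,J,K)$. There is a nonempty open set $\Omega\subset\mathbb R^{I\times J\times K}$ on which (1.1) has a unique solution $\mathcal X=\mathcal X(\mathcal Z)$, with the following properties.*

*(a) The array $\mathcal X$ has multilinear rank $(R,R,R)$ and rank larger than $R$. Its slicemixes in mode $l$ have rank at most $R-k_j(k_l-1)$ for each $j\ne l$.*

*(b) After its terms are suitably ordered, every minimizing CP sequence has $R-d$ convergent components and one group of $d$ diverging components. The sum of the group converges, and the norm of every nonempty proper subsum tends to infinity.*

*(c) A catalogue with fewer than $\mu$ parameters represents $\mathcal X(\mathcal Z)$ only for a null set of $\mathcal Z\in\Omega$.*

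*(d) Let $C\subset\overline S_R(R,R,R)\setminus S_R(R,R,R)$ be semialgebraic of dimension less than $\mu$. For almost all $\mathcal Z\in\Omega$, the infimum of $\|\mathcal Z-(\mathbf S,\mathbf T,\mathbf U)\cdot\mathcal G\|$ over $\mathcal G\in C$ and all $\mathbf S,\mathbf T,\mathbf U$ is strictly larger than $\|\mathcal Z-\mathcal X\|$.*

*Proof.* Apply Proposition 2.2 with a real $z$. Shrink the domain of $\Psi$ to a ball on which $\Psi$ is bi-Lipschitz and has bounded second derivatives. Let $\Gamma$ be the manifold of the points $\Psi(s,0)$.

Fix a small $\rho>0$. Let $\Omega$ consist of the arrays $\mathcal Z=\mathcal X+\mathcal E$ with $\mathcal X=\Psi(s,0)$ and
$$\|\mathcal X-\hat{\mathcal X}\|<\rho,\qquad\|\mathcal E\|<\rho,\qquad\mathcal E\perp T_{\mathcal X}\Gamma,\qquad\langle\mathcal E,\partial_t\Psi(s,0)\rangle<0.$$
This set is nonempty because $\partial_t\Psi$ is not tangent to $\Gamma$. By the tubular neighborhood theorem, it is open and $\mathcal Z\mapsto\mathcal X$ is a submersion $\Omega\to\Gamma$.

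For $\mathcal Y=\Psi(s',t)$ with $t\ge0$, Taylor's formula gives $\langle\mathcal E,\mathcal Y-\mathcal X\rangle\le c\rho\|\mathcal Y-\mathcal X\|^2$, where $c$ depends only on $\Psi$. Therefore
$$\|\mathcal Z-\mathcal Y\|^2-\|\mathcal Z-\mathcal X\|^2\ge(1-2c\rho)\|\mathcal Y-\mathcal X\|^2.$$
For small $\rho$, we have $2c\rho<1$, and all other points of $\overline S_R(I,J,K)$ are at distance at least $3\rho$ from $\hat{\mathcal X}$. Hence $\mathcal X$ is the unique solution of (1.1). Statement (a) follows from Lemma 2.1.

Next we prove (b). A minimizing sequence converges to $\mathcal X$, so its members eventually equal $\Psi(s_\nu,\varepsilon_\nu^2)$ with $s_\nu\to s$ and $0<\varepsilon_\nu\to0$. By uniqueness, their CP decompositions are those given by (2.3) and (2.4). It suffices to consider subsums of (2.3).

The $\mathcal T_i(0)$ are linearly independent, since $P_1P_2P_3=E$. So a subsum that contains exactly one term of some pair has norm of order $\varepsilon^{-3}$. A subsum of complete pairs, with indicator vector $f\in E$, equals
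$$\varepsilon^{-2}\sum_if(i)\,\mathcal T_i'(0)+O(1).$$
If the leading coefficient vanishes on type $(0,0,1)$, then $fP_1\perp P_2Q_3=P_1^\perp$. By Lemma 3.1(b), $f$ is then constant. Applied at the limiting configuration $z(s)$, this proves (b).

For (c) and (d), let $C$ be a semialgebraic set of cores with $\dim C<\mu$. For $\mathcal G\in C$, the arrays $(\mathbf S,\mathbf T,\mathbf U)\cdot\mathcal G$ with matrices of full column rank form an orbit. Let $H$ be the union of those orbits that have dimension at most $\hat n-1-\mu$. Then $H$ and $\overline H$ are semialgebraic of dimension less than $\hat n-1=\dim\Gamma$. Since $\Omega\to\Gamma$ is a submersion, $\mathcal X(\mathcal Z)\notin\overline H$ for almost all $\mathcal Z\in\Omega$.

If $C$ represents a point of $\Gamma$, the matrices have full column rank, because that point has multilinear rank $(R,R,R)$. The point then lies in $H$ by Proposition 2.2(c). Taking a countable union proves (c).

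In (d), a sequence of fits whose errors tend to $\|\mathcal Z-\mathcal X\|$ lies in $\overline S_R(I,J,K)$ and converges to $\mathcal X$. Its matrices eventually have full column rank, so its members have rank larger than $R$. They therefore lie in $\Gamma$, and hence in $H$. This forces $\mathcal X\in\overline H$. ∎

*Proof of Theorem 1.1.* The upper bound follows from (1.2). For the lower bound, apply Theorem 2.3(c) with $k_1=k_2=10$ and $k_3=k=\lfloor R/200\rfloor$. Then
$$\mu=99k^2+1800k-198\ge99(k+1)^2>\frac{99R^2}{40000}>\frac{R^2}{405}.\qquad∎$$

With this choice, Theorem 2.3(a) bounds the rank of every slicemix by $R-9k<24R/25$.

*Proof of Theorem 1.2.* For $10\le k\le\lfloor R/200\rfloor$, take $(k_1,k_2,k_3)=(10,10,k)$. Let $D_k$ be the closure of the union, over all $z$, of the orbits of $\operatorname{blockdiag}(\mathcal X_z,1,\dots,1)$. This union is irreducible and constructible, and it consists of wild arrays.

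Having no nonsingular slicemix is a closed condition that fails for the diagonal array of ones. So the closure of the wild locus is a proper subvariety of the irreducible variety $\sigma_R$. By Proposition 2.2(a), $D_k$ has codimension one and contains a smooth point of $\sigma_R$. By Lemma 3.4 below, the centroid of a general point of $D_k$ has a nilradical of dimension $200k-1$. Hence the $D_k$ are distinct. ∎

## 3. Theoretical results

### 3.1. Results on configurations in general position

General position implies the following rule:

(GP) *A polynomial of degree at most 5 that has at most $r$ terms and vanishes at $r$ of the points $z_i$ is zero.*

For modes $j\ne l$, let $L\subset P_l$ be spanned by the first three coordinate functions $\ell_1,\ell_2,\ell_3$. Put $W_e=P_jP_lL^e$ for $0\le e\le3$, and $W_{-1}=P_j$. Each $W_e$ is spanned by at most $k_j(10k_l-15)\le N-1$ monomials. We may therefore treat its elements as polynomials, each determined by any $N-1$ of its values. Coordinate functions have no zero entries. The space $L[i]$ has dimension two, and its only common zero among the points is $z_i$.

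**LEMMA 3.1.**

*(a) The product map $P_1\otimes P_2\otimes P_3\to E$ is bijective. A nonzero vector in $P_h$ or $P_jP_l$ has fewer than $N/10$ zero entries. A nonzero vector in $Q_h$ has more than $m_h$ nonzero entries. Every set of $m_h+1$ indices is the support of a vector in $Q_h$, which we call minimal. The space $Q_h[i]$ is spanned by minimal vectors, and $Q_hQ_j=E$.*

*(b) If $f\in E$ and $fP_h\subset P_h$, then $f$ is constant.*

*(c) Let $0\le e\le2$, let $x\in E$, and let $\ell,\ell'\in L$ be independent. Suppose that $x\ell$ and $x\ell'$ agree with $F,F'\in W_e$, respectively, on a common set of at least $N-1$ indices. Then $F=\ell H$ and $F'=\ell'H$ for some $H\in W_{e-1}$.*

*(d) For $0\le e\le2$ we have $W_e^\perp L=W_{e-1}^\perp$. In particular, $Q_hP_l=P_j^\perp$.*

*Proof.* In (a), the statements on the $P_h$ follow from (GP). The space $Q_h$ is the kernel of an $m_h\times N$ matrix whose maximal minors are nonzero, which gives the statements on supports and spanning. Two minimal vectors whose supports meet only in $i$ have as product a nonzero multiple of $e_i$.

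In (b), multiplication by $f$ is diagonalizable on $P_h$. Eigenvectors for different eigenvalues would have disjoint supports, contrary to (a). So $f$ acts as a scalar on a coordinate function, and is constant.

In (c), the polynomial $F\ell'-F'\ell\in W_{e+1}$ vanishes at $N-1$ points and is therefore zero. Unique factorization gives $H$. It has degree at most one in the mode-$l$ variables outside $L$, so $H\in W_{e-1}$.

Finally, (c) applied to $\ell_1,\ell_2$ shows that $xL\subset W_e$ if and only if $x\in W_{e-1}$. Taking orthogonal complements gives (d). ∎

**LEMMA 3.2.** *Let $\beta_1:Q_1\to E$, $\beta_2:Q_2\to E$, and $\alpha_3:P_3\to E$ be linear maps with*
$$\tau\bigl(\beta_1(q_1)q_2p+q_1\beta_2(q_2)p+q_1q_2\alpha_3(p)\bigr)=0\quad\text{on }Q_1\times Q_2\times P_3.\tag{3.1}$$

*(a) There are $f_1,f_2\in E$ with $\beta_h(q)-f_hq\in P_h$ for $h=1,2$, and $\alpha_3(p)=-(f_1+f_2)p$.*

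*(b) Suppose that linear maps $\beta_h:Q_h\to E$ and $\alpha_h:P_h\to Q_h$, $h=1,2,3$, satisfy (3.1) for all orderings of the modes. Then $\alpha_h=0$ and $\beta_h(Q_h)\subset P_h$ for all $h$.*

The proof is in the appendix.

### 3.2. Results on the limiting array

In this subsection $\mathbb F=\mathbb C$. The group $G=GL_d^3$ acts by substitution: $(\mathcal Yg)(u,v,w)=\mathcal Y(g_1u,g_2v,g_3w)$. We write $\mathcal Y\xi$ for the derivative of this action in the direction $\xi\in\mathfrak g=\mathfrak{gl}_d^3$.

The arrays with a $d$-term CP decomposition with nonsingular component matrices form one orbit $O$. It is smooth, and it is open and dense in $\sigma_d$. By uniqueness of the decomposition, its dimension is $n=3d^2-2d$.

A linear map has *degree* $e$ if it sends each $V_a$ into $V_{a+e}$. We put $V_{\le a}=V_0\oplus\dots\oplus V_a$ and $V_{\le-1}=0$. Let $G_+$ consist of the $g\in G$ for which each $g_h-1$ maps $V_{\le a}$ into $V_{\le a-1}$ for all $a$. Define
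$$\Phi(g,z,t)=\mathcal Y_{z,t}\,g\in\sigma_d.$$

**LEMMA 3.3.**

*(a) The differential of $\Phi$ at $(1,z,0)$ has rank $n$. Every vector $(\xi,\dot z,\dot t)$ in its kernel has $\dot t=0$.*

*(b) The graded space $\mathfrak s=\{\xi:\mathcal X_z\xi=0\}$ is zero in negative degrees and in degree 1. Its elements of degree 0 act on $V_a$ in mode $h$ as $c_h+c(1-a)$, where $c,c_1,c_2,c_3$ are scalars with $c_1+c_2+c_3=0$.*

*(c) The orbit of $\mathcal X_z$ has dimension $n-1-\mu$.*

The *centroid* $A(\mathcal Y)$ is the space of triples $\xi\in\mathfrak g$ satisfying
$$\mathcal Y(\xi_1u,v,w)=\mathcal Y(u,\xi_2v,w)=\mathcal Y(u,v,\xi_3w).$$
For concise $\mathcal Y$, it is a commutative unital algebra, and each element is determined by any one of its three maps [8, Theorem 1.11]. Two facts follow directly from the definition. For $\mathcal Y\in O$, the centroid is $\mathbb C^d$, acting diagonally in the bases dual to the component vectors. For a block-diagonal array with concise blocks, it is the product of the centroids of the blocks.

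For $f\in E$, let $\kappa_f$ be the triple of maps of degree 2 given by $u\mapsto[fu]$ on $V_0$ and on $V_1$. Let $\eta_f$ be the triple of maps of degree 3 given by $u\mapsto[fu]$ on $V_0$.

**LEMMA 3.4.** *The centroid $A(\mathcal X_z)$ is spanned by the identity, the $\kappa_f$, and the $\eta_f$. Its parts of degrees $0,2,3$ have dimensions $1,N-1,N$. A nonzero homogeneous element is nonzero on $V_0$ in every mode.*

**LEMMA 3.5.** *Let $\mathcal Y\in O$, and suppose that $\mathcal Y-\mathcal X_z$ has only parts of degree above 3. Then $\mathcal Y=\mathcal Y_{z,t}\,g$ for some $t\neq0$ and $g\in G_+$.*

These three lemmas are proved in the appendix.

### 3.3. The rank-$R$ set near the limiting array

We first specify the open set of configurations in Proposition 2.2. Let $D$ be the closure of the union of the orbits of all $\mathcal X_z$. It is irreducible, it lies in $\sigma_d\setminus O$, and it has dimension at least $n-1$ by Lemma 3.3(a). So $D$ is an irreducible component of $\sigma_d\setminus O$.

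All components of $\sigma_d\setminus O$ are $G$-invariant, because $G$ is connected. We call $z$ *generic* if $\mathcal X_z$ lies on no component other than $D$. This is a nonempty Zariski open condition, and hence is satisfied by some real $z$. By Lemma 3.3(c) and semicontinuity, every orbit in $D$ has dimension at most $n-1-\mu$.

**LEMMA 3.6.** *For generic $z$, the variety $\sigma_d$ is smooth at $\mathcal X=\mathcal X_z$.*

*Proof.* The rank of $d\Phi$ is at most $\dim\sigma_d=n$ everywhere. By Lemma 3.3(a), it equals $n$ near $(1,z,0)$. Hence $\Phi$ maps a small neighborhood of this point onto an $n$-dimensional complex submanifold $B\subset\sigma_d$. We show that $\sigma_d=B$ near $\mathcal X$.

Choose an open ball $\Delta$ of radius $3\delta$ about $\mathcal X$ such that $B\cap\Delta$ is closed in $\Delta$. The vector fields $\mathcal Y\mapsto\mathcal Y\xi$ are tangent to $B$. This gives the following invariance property.

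(I) *If $g(r)$ is a smooth path in $G$ and the path $\mathcal Yg(r)$ stays in $\Delta$, then the latter either lies in $B$ or misses $B$.*

For $r>0$, let $\lambda_r\in G$ multiply $V_a$ by $r^{a-1}$ in each mode. It multiplies the degree-$e$ part of an array by $r^{e-3}$. Let $M$ be the Hermitian orthogonal complement of $\mathcal X\mathfrak g$. Both spaces are graded, so $M$ is invariant under $\lambda_r$.

Suppose that points of $\sigma_d\setminus B$ converge to $\mathcal X$. Since $O$ is dense, we may take them in $O$. The map $(y,g)\mapsto(\mathcal X+y)g$ on $M\times G$ is a submersion at $(0,1)$. By (I), we may therefore take the points to be $\mathcal X+y_\nu$ with $y_\nu\in M$ and $y_\nu\to0$.

Write $y_\nu=y_\nu^-+y_\nu^+$, where $y_\nu^+$ collects the parts of degree above 3. Arrays in $O$ have nonsingular slicemixes, so $y_\nu^+\ne0$ by Lemma 2.1. For large $\nu$, choose $r_\nu\ge1$ with $\|y_\nu^+\lambda_{r_\nu}\|=\delta$. For $1\le r\le r_\nu$ we have
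$$\|y_\nu^-\lambda_r\|\le\|y_\nu^-\|,\qquad\|y_\nu^+\lambda_r\|\le\delta.$$
By (I), the arrays $\mathcal Y_\nu=(\mathcal X+y_\nu)\lambda_{r_\nu}$ lie outside $B$. A subsequence converges to some $\mathcal Y=\mathcal X+y\in\sigma_d$, where $y\in M$ has norm $\delta$ and only parts of degree above 3. As $r$ decreases from 1 to 0, the path $\mathcal Y\lambda_r$ stays in $\Delta$ and tends to $\mathcal X$.

Suppose first that $\mathcal Y\in O$. Lemma 3.5 gives
$$\mathcal Y\lambda_r=\mathcal Y_{z,r^2t}\,(\lambda_r^{-1}g\lambda_r),\qquad\lambda_r^{-1}g\lambda_r\to1\quad(r\to0).$$
So the path meets $B$, and $\mathcal Y\in B$ by (I). Near $\mathcal Y$, the variety $\sigma_d$ is a manifold of dimension $n$, and hence coincides with $B$. This contradicts $\mathcal Y_\nu\notin B$.

Suppose next that $\mathcal Y\notin O$. A component of $\sigma_d\setminus O$ containing $\mathcal Y$ also contains $\mathcal X$, so it is $D$. Thus the orbit of $\mathcal Y$ has $\mathcal X$ in its closure, and its dimension is at most that of the orbit of $\mathcal X$. Orbits in the boundary of an orbit have smaller dimension, so the two orbits coincide.

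The points $\mathcal X+y\lambda_r$ then approach $\mathcal X$ within its orbit, which is a submanifold with tangent space $\mathcal X\mathfrak g$. The unit vectors $y\lambda_r/\|y\lambda_r\|$ must accumulate in $\mathcal X\mathfrak g\cap M=0$. This is again a contradiction. ∎

*Proof of Proposition 2.2.* Let $z$ be generic. First assume $I=J=K=R=d$. By Lemma 3.6, the $\mathbb F$-points of $\sigma_d$ near $\mathcal X_z$ form an $n$-dimensional manifold over $\mathbb F$. By Lemma 3.3(a), we can choose analytic $g(s),z(s)$ over $\mathbb F$, with $s\in\mathbb F^{n-1}$, such that
$$\Psi_0(s,t)=\Phi(g(s),z(s),t)$$
is a chart of this manifold. This proves (a).

Let $\mathbb F=\mathbb R$. The points with $t\ge0$ lie in $\overline S_d(d,d,d)$ by (2.3). If $t=\varepsilon^2<0$, the functionals $w\mapsto w^{\pm\varepsilon}(i)$ are conjugate and independent. We can choose real $w,w'$ such that the slicemix $\mathbf Y(w)$ of $\mathcal Y_{z(s),t}$ is nonsingular and $(w')^\varepsilon(1)/w^\varepsilon(1)$ is not real. This ratio is an eigenvalue of $\mathbf Y(w)^{-1}\mathbf Y(w')$. A nonreal eigenvalue persists under perturbation and is impossible for a real array of rank at most $d$. Hence the points with $t<0$ lie outside $\overline S_d(d,d,d)$, which proves (b).

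In the general case, partition the first $R$ indices of each mode into blocks of sizes $d,1,\dots,1$. The remaining indices form one further block. Define
$$\Psi=(\mathbf S,\mathbf T,\mathbf U)\cdot\operatorname{blockdiag}(\Psi_0(s,t),\omega_1,\dots,\omega_{R-d}).$$
Here the $\omega_i$ are near 1, the diagonal blocks of $\mathbf S,\mathbf T,\mathbf U$ are identities, and their other blocks are free parameters near 0. There are $\hat n$ parameters in all.

The derivative with respect to the off-diagonal block $(a,b)$ of $\mathbf S$ is supported in position $(a,b,b)$ of the array, and it is injective by conciseness. For $\mathbf T$ and $\mathbf U$, the positions are $(b,a,b)$ and $(b,b,a)$. These positions are distinct and off the diagonal, so $\Psi$ is an immersion. The same computation, with Lemma 3.3(c) for the first block, proves (c). Absorbing $g(s)$ and the $\omega_i$ into the matrices gives the form (2.4).

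It remains to show that arrays $\mathcal Y_\nu\to\hat{\mathcal X}$ of rank at most $R$ over $\mathbb F$ are eventually values of $\Psi$, at parameters tending to those of $\hat{\mathcal X}$, and with $t\geq 0$ in the real case. Their multilinear rank is eventually $(R,R,R)$, and their mode spaces converge. After transformations tending to the identity, they are therefore $R\times R\times R$ arrays with nonsingular component matrices.

Their centroids have dimension $R$. So does the centroid of their limit, by Lemma 3.4. Centroids are kernels of linear maps depending continuously on the array, so these centroids converge. Choose elements converging to the element that multiplies block $b$ by the number $b$. The spectral projections for the clusters of eigenvalues near $1,2,\dots$ lie in $A(\mathcal Y_\nu)$ and converge to the block projections.

Further transformations tending to the identity therefore make $\mathcal Y_\nu$ block-diagonal. Its first block is a sum of $d$ rank-1 terms and tends to $\mathcal X_z$. Move the diagonal blocks of the transformation matrices into the core and apply the case $R=d$. Taking closures completes the proof. ∎

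## 4. An example

Take $k_1=k_2=k_3=10$ and $I=J=K=R=2000$. The spaces $V_0,\dots,V_3$ have dimensions $10,900,990,100$. With these block sizes, every slicemix of $\mathcal X_z$ has the pattern
$$\begin{bmatrix}*&*&*&*\\ *&*&*&0\\ *&*&0&0\\ *&0&0&0\end{bmatrix},$$
and hence has rank at most 1910. On the open set of Theorem 2.3, all 2000 components diverge as one group, and $\mu=27702$.

The real algebraic sets defined over $\mathbb Q$ of dimension less than $\mu$ form a catalogue. Consequently, for almost all data in this open set, every $R\times R\times R$ core of the optimal limit has 27702 entries that are algebraically independent over $\mathbb Q$. By comparison, the limit of a group of two has a core consisting of zeros and ones [5].

## 5. Discussion

For $2000\le R\le\min(I,J,K)$, we have found two obstructions to extending the canonical forms of [15], [16] to all group sizes. The forms would need order $R^2$ continuous parameters, and they could not all contain a nonsingular slice. Both obstructions occur on an open set of data, and hence with positive probability under any everywhere positive density. By Theorem 2.3(d), a semialgebraic family of limit cores with too few parameters almost never even approaches the optimal fit on this set.

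The limits that we found are nevertheless explicit. Formula (2.4) with $t=0$ parametrizes them smoothly, with the point configuration among the parameters.

We have not optimized the threshold 2000 or the constant $1/405$. We do not estimate the probability of the open set, which may be very small for Gaussian data, so our results are consistent with the simulations at $R\le6$ in [15]. The least $R$ with $q_R>0$ remains unknown.

## Appendix. Proofs

*Proof of Lemma 3.2.* Use $L\subset P_3$ and $W_e=P_2P_3L^e$, and write $\alpha=\alpha_3$. We need the following fact.

(K) *If $w_1,w_2,w_3\in E$ and all $c_{ab}=w_a\ell_b-w_b\ell_a$ lie in $P_1P_3$, then $w_a=\pi_a+\psi\ell_a$ with $\pi_a\in P_1$ and $\psi\in E$. If instead all $c_{ab}$ lie in $P_1$, then $w_a=\psi\ell_a$ for some $\psi\in E$.*

Indeed, $c_{23}\ell_1+c_{31}\ell_2+c_{12}\ell_3$ vanishes at all points, and hence as a polynomial by (GP). In the first case, exactness of the Koszul complex of three variables gives $c_{ab}=\pi_a\ell_b-\pi_b\ell_a$ with $\pi_a\in P_1$. In the second case, all $c_{ab}$ are zero and we put $\pi_a=0$. In both cases, take $\psi=(w_1-\pi_1)/\ell_1$.

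Extend $\beta_2$ to $E$ and let $\gamma$ be its transpose. Since $Q_2^\perp=P_1P_3$, equation (3.1) says that
$$\beta_1(q)p+\gamma(qp)+q\alpha(p)\in P_1P_3\qquad(q\in Q_1,\ p\in P_3).$$
Let $x\in W_1^\perp$, so that $xL\subset Q_1$. Subtract the instances $(q,p)=(x\ell_a,\ell_b)$ and $(x\ell_b,\ell_a)$. The terms with $\gamma$ cancel, and (K) applies to $w_a=\beta_1(x\ell_a)-x\alpha(\ell_a)$. Doing this on a basis of $W_1^\perp$ gives a linear map $\psi:W_1^\perp\to E$ with
$$\beta_1(x\ell)\equiv x\alpha(\ell)+\psi(x)\ell\pmod{P_1}\qquad(\ell\in L).\tag{A.1}$$

Now let $y\in W_2^\perp$. Subtract the instances $(x,\ell)=(y\ell_a,\ell_b)$ and $(y\ell_b,\ell_a)$ of (A.1). The second case of (K) applies to $w_a=\psi(y\ell_a)-y\alpha(\ell_a)$. It follows that
$$\psi(y\ell)(i)=y(i)\,\alpha(\ell)(i)\qquad(\ell\in L[i]).$$
Fix $i$, and choose $\zeta\in E$ with $\psi(x)(i)=\tau(\zeta x)$ on $W_1^\perp$. The last equation becomes
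$$\zeta\ell-\alpha(\ell)(i)\,e_i\in W_2\qquad(\ell\in L[i]).$$
By Lemma 3.1(c), these vectors equal $\ell H$ for one $H\in W_1$. Entry $i$ gives $\alpha(\ell)(i)=0$ for $\ell\in L[i]$. The other entries give $\zeta-H\in\mathbb Fe_i$, so $\psi(x)(i)$ is a fixed multiple of $x(i)$.

Thus $\alpha|_L$ and $\psi$ are both multiplications by vectors of $E$. Since $W_1^\perp L=Q_1$, equation (A.1) gives $\beta_1(q)\equiv f_1q\pmod{P_1}$ for some $f_1\in E$. The same argument applies to $\beta_2$. Substituting in (3.1) and using $Q_1Q_2=E$ gives $\alpha(p)=-(f_1+f_2)p$. This proves (a).

For (b), note that $\beta_h$ determines $f_h$. Indeed, if $fQ_h\subset P_h$, then $fq=0$ for all minimal $q$ by Lemma 3.1(a), so $f=0$. The inclusion $(f_1+f_2)P_3\subset Q_3$ gives $f_1+f_2\perp P_1P_2P_3=E$. Thus $f_1+f_2=0$, and likewise $f_1+f_3=f_2+f_3=0$. Hence all $f_h$ vanish. ∎

*Proof of Lemma 3.3.* In the differential of $\Phi$, the part of $\xi$ of degree $e$ contributes in degree $3-e$. The vector $\dot z$ contributes in degree 3, and $\dot t$ in degree 5. We can therefore compute the kernel for each $e$ separately. Each conclusion holds for all orderings of the modes. Throughout, $p_h\in P_h$ and $q_h\in Q_h$.

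*Case $e=3$.* Each $\xi_h$ maps $P_h$ to $E/Q_h\cong(P_j\otimes P_l)^*$, and so is a trilinear form on $P_1\times P_2\times P_3$. The condition is that the three forms sum to zero. The kernel has dimension $2N$.

*Case $e=2$.* The maps $\xi_h|_{V_0}$ may be chosen freely. Type $(1,0,0)$ then determines $\xi_1|_{V_1}$, and similarly in the other modes. The kernel has dimension $\sum_hk_h(N-k_h)$.

*Case $e=1$.* The equations of type $(1,1,0)$ and its permutations are those of Lemma 3.2(b). So $\xi$ vanishes on $V_0$ and $V_1$. Type $(2,0,0)$ shows that it also vanishes on $V_2$.

*Case $e=-1$.* Type $(2,1,1)$ gives
$$\tau\bigl((\xi_1[u])q_2q_3+u(\xi_2q_2)q_3+uq_2(\xi_3q_3)\bigr)=0\qquad(u\in E).$$
Take $u=e_i$, and take minimal $q_2,q_3$ whose supports avoid $i$ and meet in a single index. It follows that $\xi_1[e_i]\in Q_1$ vanishes outside $i$, so it is zero. Hence $(\xi_2q_2)q_3+q_2(\xi_3q_3)=0$.

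For minimal $q_2,q_3$ with disjoint supports, the vector $\xi_2q_2\in P_2$ then has at least $m_3+1>k_2$ zero entries, so it is zero. Finally, type $(3,1,0)$ and $Q_2P_3=P_1^\perp$ give $\xi_1|_{V_3}=0$.

*Case $e=-2$.* Type $(3,1,1)$ and $Q_2Q_3=E$ give $\xi_1u+\dot tu=0$ in $E$ for $u\in V_3$. Since $Q_1\cap V_3=0$, we obtain $\dot t=0$ and $\xi_1|_{V_3}=0$. Type $(2,2,1)$ now gives
$$(\xi_1[e_i])\,e_{i'}+e_i\,(\xi_2[e_{i'}])\in P_1P_2.$$
This vector has at most two nonzero entries, so it is zero. Hence $\xi_1[e_i]\in P_1$ vanishes outside $i$, and is zero.

*Case $e=-3$.* Type $(3,2,1)$ gives $(\xi_1u)q_3=0$ for all $u\in V_3$ and all $q_3$. So $\xi_1=0$.

*Case $e=0$.* In mode $h$, compose $g_h$ with the embedding $V_a\to E$, which depends on $z$. Let $D_h:V_a\to E$ be the derivative of this composite in the direction $(\xi,\dot z)$. The kernel condition is
$$\tau\bigl((D_1u)vw+u(D_2v)w+uv(D_3w)\bigr)=0\tag{A.2}$$
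on all types of degree 3. Equation (A.2) also holds in degree 1, where $\tau(uvw)$ vanishes for every $z$.

Consider type $(1,1,1)$. Given a minimal $q_1\in Q_1[i]$, choose minimal $q_2,q_3$ whose supports avoid that of $q_1$ and meet exactly in $i$. Then $(D_1q_1)(i)=0$. Hence $D_hq=f_hq$ on $Q_h$ for some $f_h\in E$, and (A.2) gives $f_1+f_2+f_3=0$.

Put $D_h'=D_h-f_h$ on $E=V_0\oplus V_2$. Types $(2,1,0)$ and $(0,1,0)$ together give
$$(D_1'u)\,p_3+u\,(D_3'p_3)\in P_1P_3\qquad(u\in E).$$
For $u=e_i$, Lemma 3.1(c) shows that $D_1'e_i\equiv-\gamma_3(i)e_i\pmod{P_1}$ for some scalar $\gamma_3(i)$. Since $e_i\notin P_1P_3$, we then get $D_3'p_3=\gamma_3p_3$.

By symmetry, $D_h'$ is multiplication by some $\gamma_h\in E$ on $P_h$. Moreover, $D_h'u\equiv-\gamma_ju\equiv-\gamma_lu\pmod{P_h}$ for all $u\in E$. Taking $u=e_i$ shows that the three $\gamma_h$ are equal. Their common value $c$ satisfies $2cP_h\subset P_h$, so it is constant.

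The kernel vector is determined by $f_1,f_2,c$ and the maps $\xi_h|_{V_0}$. Indeed, suppose these vanish. Then $D_h|_{V_0}=0$ gives $\dot z=0$. The formulas above give $\xi=0$ on $V_1$ and $V_2$, and type $(3,0,0)$ gives $\xi=0$ on $V_3$. So this part of the kernel has dimension at most $2N+1+\sum_hk_h^2$.

If $\dot z=0$, then $(f_h+c)P_h\subset P_h$, so the $f_h$ are constant. In that case $f_1,f_2,c$ determine $\xi$. The three-dimensional space described in (b) lies in $\mathfrak s$, and is therefore its whole part of degree 0. This proves (b).

Adding the cases, the kernel of $d\Phi$ has dimension at most $2d+1+N\sum_hk_h$. The domain has dimension $3d^2+N\sum_hk_h+1$. So the rank is at least $n$, and it cannot exceed $\dim\sigma_d=n$. This proves (a). Finally, $\dim\mathfrak s=2N+\sum_hk_h(N-k_h)+3$, which gives (c). ∎

*Proof of Lemma 3.4.* By (2.2), the $\kappa_f$ and $\eta_f$ belong to the centroid. By Lemma 3.1, $\kappa_f$ vanishes on $V_0$ only if $f$ is constant, in which case $\kappa_f=0$. Likewise, $\eta_f$ vanishes on $V_0$ only if $f=0$.

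The centroid is graded. Let $\xi$ be an element of degree $e$, and note that $(\xi_1,-\xi_2,0)\in\mathfrak s$. By Lemma 3.3(b), $\xi$ is zero if $e<0$ or $e=1$, and it is a scalar if $e=0$. For $e=3$, the space of possible $\xi_1$ has dimension $k_1m_1=N$, so $\xi$ is some $\eta_f$.

Let $e=2$. Lift $\xi_2|_{V_0}$ and $\xi_3|_{V_0}$ to linear maps $b:P_2\to E$ and $c:P_3\to E$. Type $(1,0,0)$ gives $b(p_2)p_3-p_2c(p_3)\in P_2P_3$. After subtracting some $\kappa_f$, we may assume $c(\ell_1)=0$. For each coordinate function $x$ of mode 2, the vectors
$$F_x=b(x)\ell_1,\qquad F_x'=b(x)\ell_2-xc(\ell_2)$$
lie in $P_2P_3$ and satisfy $F_x\ell_2-F_x'\ell_1=x\ell_1c(\ell_2)$. Hence, for two coordinate functions $x,y$,
$$y(F_x\ell_2-F_x'\ell_1)=x(F_y\ell_2-F_y'\ell_1).$$
This equation involves at most $4k_2k_3\le N$ monomials, so it is a polynomial identity by (GP).

Modulo $\ell_1$, it gives $yF_x\equiv xF_y$. Thus $F_x\equiv xH\pmod{\ell_1}$ for one $H\in P_3$ and all $x$. Consequently $b(x)\equiv(H/\ell_1)x\pmod{P_2}$. After subtracting another $\kappa_f$, we have $\xi_2|_{V_0}=0$. Types $(0,0,1)$ and $(1,0,0)$ then give $\xi_1=0$, and so $\xi=0$. ∎

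*Proof of Lemma 3.5.* In this proof, $i$ and $j$ denote indices of points. We use one symbol for the three maps of a centroid element.

The part of highest degree of an element of $A(\mathcal Y)$ belongs to $A(\mathcal X_z)$. This is seen by taking the lowest degree in the defining equations. Both centroids have dimension $d$, so every nonzero homogeneous element of $A(\mathcal X_z)$ arises in this way.

Choose $\theta_i\in A(\mathcal Y)$ with highest part $\kappa_{e_i}$. The $\theta_i$ commute. Their sum has no part of degree 2 or 3, so by Lemma 3.4 it is a scalar. We will normalize the $\theta_i$ to multiples of projections of rank two.

*Step 1: the degree-1 parts.* For $p\in P_h[i]$ we have $\theta_ip\in V_{\le1}$. Let $\varphi_i^h(p)\in Q_h$ be its part of degree 1. Fix $j\ne i$, and consider the form $M(p_1,p_2,p_3)=\mathcal Y(\theta_j\theta_ip_1,p_2,p_3)$ on type $(0,0,0)$. If $p_1(i)=0$, then
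$$M(p_1,p_2,p_3)=\varphi_i^1(p_1)(j)\,p_2(j)\,p_3(j),$$
and similarly in the other modes. So $M$ vanishes whenever one argument vanishes at $i$ and another at $j$.

In each $P_h$, choose a basis whose values at $(i,j)$ are $(1,0),(0,1),(0,0),\dots,(0,0)$. Among basis triples, $M$ can be nonzero only on the three first vectors or on the three second vectors. Hence $M$ is a linear combination of $(p_1p_2p_3)(i)$ and $(p_1p_2p_3)(j)$. Call the second coefficient $\chi_i(j)$, and put $\chi_i(i)=0$. In every mode,
$$\varphi_i^h(p)(j)=\chi_i(j)\,p(j)\qquad(p\in P_h[i],\ j\ne i).\tag{A.3}$$

*Step 2: the degree-1 parts vanish.* On type $(1,1,0)$, define
$$F_i(q_1,q_2,p)=\mathcal Y(\theta_iq_1,q_2,p)-\tau(\chi_iq_1q_2p).$$
If $p(i)=0$, moving $\theta_i$ to the third argument and using (A.3) gives $F_i=q_1(i)q_2(i)\varphi_i^3(p)(i)$. Extend $p\mapsto\varphi_i^3(p)(i)$ to a linear functional $a_i$ on $P_3$. Then
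$$F_i=q_1(i)q_2(i)a_i(p)+p(i)H_i(q_1,q_2)$$
for some bilinear form $H_i$.

Fix $q_1\in Q_1[i]$. Then $\theta_iq_1\in V_{\le2}$, so there is an $x\in E$ with
$$p(i)H_i(q_1,q_2)=F_i(q_1,q_2,p)=\tau(xq_2p)\qquad\text{for all }q_2,p.$$
Thus $xL[i]\subset P_1P_3$, where $L\subset P_3$. Lemma 3.1(c) gives $x\in P_1+\mathbb Ce_i$. It follows that $H_i$ vanishes on $Q_1[i]\times Q_2[i]$. Hence
$$H_i(q_1,q_2)=b_i(q_1)q_2(i)+q_1(i)b_i'(q_2)$$
for linear functionals $b_i,b_i'$.

Now sum over $i$. Since $\sum_i\theta_i$ is a scalar and $\mathcal Y$ vanishes in degree 2, we obtain (3.1) with
$$\beta_1(q)(i)=b_i(q),\qquad\beta_2(q)(i)=b_i'(q),\qquad\alpha_3(p)(i)=a_i(p)+p(i)\sum_j\chi_j(i).$$
By Lemma 3.2(a), $a_i$ vanishes on $P_3[i]$. Together with (A.3) and symmetry, this gives $\varphi_i^h(p)=\chi_ip$ on $P_h[i]$.

These vectors lie in $Q_h$. So $\tau(\chi_ip_1p_2p_3)$ vanishes as soon as one argument vanishes at $i$. Since $P_1P_2P_3=E$, the vector $\chi_i$ is a multiple of $e_i$, and hence is zero. We conclude that $\theta_i$ maps $P_h[i]$ into $V_0=P_h$.

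*Step 3: splitting into pairs.* Let $p\in P_h$ vanish at $i$ and $j$, with $j\ne i$. The degree-2 part of $\theta_j\theta_ip=\theta_i\theta_jp$ gives
$$(\theta_ip)(j)\,e_j-(\theta_jp)(i)\,e_i\in P_h,$$
so $(\theta_ip)(j)=0$. Therefore there is an $x\in E$ such that $\theta_ip=xp$ outside $i$, for all $p\in P_h[i]$.

Take a basis $\ell,\ell'$ of $L[i]\subset P_h$. The quadratic form $(\theta_i\ell)\ell'-(\theta_i\ell')\ell$ has at most $3k_h$ terms and vanishes at all points. By (GP), $\theta_i\ell=c\ell$ and $\theta_i\ell'=c\ell'$ for a scalar $c$. So $x=c$ outside $i$. Since $e_i\notin P_h$, the map $\theta_i$ acts as $c$ on $P_h[i]$.

Subtract scalars so that $\theta_i$ is zero on $P_1[i]$. For $j\neq i$, the product $\theta_i\theta_j$ is then zero on $P_1[i]+P_1[j]=P_1$. By the last statement of Lemma 3.4, $\theta_i\theta_j=0$.

Each $\theta_i$ has rank at least two. Indeed, if $p\in V_0$ and $q\in V_1$ satisfy $p(i)=q(i)=1$, then $\theta_ip$ and $\theta_iq$ have highest parts $[e_i]\in V_2$ and $[e_i]\in V_3$. Thus the $N$ elements $\theta_i$ of $A(\mathcal Y)\cong\mathbb C^{2N}$ have disjoint supports of size exactly two. Their sum is a scalar $t$, which must be nonzero. The $\pi_i=\theta_i/t$ are complementary projections of rank two. In every mode, $\pi_i$ is a scalar on $P_h[i]$, which has dimension above two. So $\pi_i$ is zero there.

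*Step 4: identification of $\mathcal Y$.* In each mode, put $x_i=\pi_ip$ and $y_i=\pi_iq$, with $p,q$ as in the preceding paragraph. These vectors form a basis of $V$. Let $\iota(u)=(\bar u,u')\in E\oplus E$ collect the coefficients of $u$ at the $x_i$ and at the $y_i$. By Step 3, $\iota(p)=(p,0)$ on $V_0$. Comparing parts of degree 3 in $\theta_iq$ shows that $\iota(q)=(\beta_h(q),q)$ on $V_1$, for a linear map $\beta_h$.

The projections $\pi_i$ split $\mathcal Y$ into $N$ blocks of size $2\times2\times2$. Since $\mathcal Y$ agrees with $\mathcal X_z$ in degrees up to 3,
$$\mathcal Y(x_i,x_i,x_i)=0,\qquad\mathcal Y(y_i,x_i,x_i)=\mathcal Y(x_i,y_i,x_i)=\mathcal Y(x_i,x_i,y_i)=1/t.$$
Replacing $y_i$ by $y_i+c_hx_i$ in mode $h$ changes $\mathcal Y(y_i,y_i,x_i)$ by $(c_1+c_2)/t$, and it preserves the properties just stated. We can therefore make all three entries with two arguments $y_i$ zero. For some $f\in E$, we then have
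$$\mathcal Y(u,v,w)=t^{-1}\tau(u'\bar v\bar w+\bar uv'\bar w+\bar u\bar vw')+\tau(fu'v'w').\tag{A.4}$$

The vanishing of (A.4) on type $(1,1,0)$ and its permutations gives $\beta_h(Q_h)\subset P_h$, by Lemma 3.2(b). On type $(1,1,1)$, equation (A.4) then reads $\tau(q_1q_2q_3)=\tau(fq_1q_2q_3)$. So $f=1$.

By (2.3), the array $\mathcal Y_{z,t}$ is given by the same expression (A.4) in the coordinates
$$\iota_t(u)=(u_0+tu_2,\ u_1+tu_3).$$
Hence $\mathcal Y=\mathcal Y_{z,t}\,g$, with $g=\iota_t^{-1}\iota$ in each mode.

This map fixes $V_0$ and sends $q\in V_1$ to $q+\beta_h(q)$, where $\beta_h(q)\in V_0$. Both $tx_i$ and its image have highest part $[e_i]\in V_2$. Both $ty_i$ and its image have highest part $[e_i]\in V_3$. These classes span $V_2$ and $V_3$, so $g\in G_+$. ∎
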